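# Aggregated Expectile Regression with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle inequality of Gu and Zou (2019) bounds the squared loss of an aggregated expectile estimator by $\max(\tau,1-\tau)/\min(\tau,1-\tau)$ times that of the best candidate, plus a remainder. We show that the optimal leading constant is the smaller number $1/\{4\tau(1-\tau)\}$. It is attained by an exponential weighting scheme that needs only a bounded conditional variance of the response, and the guarantee holds in expectation and with high probability. We also study the minimax remainder at this constant. With $M$ candidates, $N$ observations and $\tau\ne1/2$, it is of order $M/N$ when $M\le N^{1/3}$, and of order $(\log M/N)^{2/3}$ when $M$ exceeds a larger power of $N$. The second rate is achieved by scoring the candidates at an expectile level moved slightly toward $1/2$.

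*Keywords:* Expectile regression, Minimax lower bound, Model aggregation, Oracle inequality.

## 1 Introduction

For $\tau\in(0,1)$, the $\tau$th expectile of a square integrable random variable $Y$ is the minimizer of $a\mapsto\mathbb E\Psi_\tau(Y-a)$, where $\Psi_\tau(u)=|\tau-I(u<0)|u^2$ (Newey and Powell, 1987). Expectile regression concerns the conditional version $e_\tau(\mathbf x)$ of this quantity. Linear models, local polynomials (Yao and Tong, 1996) and boosting (Yang and Zou, 2015) all provide estimators of $e_\tau$, and one would like to combine them so as to do nearly as well as the best.

Gu and Zou (2019) did this with an exponential weighting method in the tradition of Yang (2001), called AEREW. Write $\underline c=\min(\tau,1-\tau)$ and $\bar c=\max(\tau,1-\tau)$. Let $f_1,f_2,\ldots$ be the candidates, with prior weights $\pi_j$, and let $N$ observations be used for aggregation. Under boundedness conditions and sub-exponential errors, their Theorem 1 gives, for a small enough tuning parameter $\lambda$,

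$$\mathbb E\Psi_\tau(Y-\hat e(\mathbf X))\le\inf_j\Big\{\mathbb E\Psi_\tau(Y-f_j(\mathbf X))+\frac{\log(1/\pi_j)}{\lambda N}\Big\},\tag{1}$$

$$\mathbb E(\hat e(\mathbf X)-e_\tau(\mathbf X))^2\le\inf_j\Big\{\frac{\bar c}{\underline c}\,\mathbb E(f_j(\mathbf X)-e_\tau(\mathbf X))^2+\frac{\log(1/\pi_j)}{\lambda\underline cN}\Big\}.\tag{2}$$

Inequalities of type (1) are well understood. For squared error the optimal remainder with $M$ candidates is $\log M/N$ (Tsybakov, 2003). For bounded, Lipschitz and strongly convex losses, this rate is attained with high probability by $Q$-aggregation (Lecué and Rigollet, 2014) and by Bernstein online aggregation (Wintenberger, 2017). It is attained in expectation by exponential weights without averaging (Høgsgaard et al., 2026). Heavy tails are treated by Audibert and Catoni (2010), Moulin et al. (2025) and Mendelson (2026), among others. For expectiles, Tu and Wang (2020) and Bai et al. (2022) establish the asymptotic optimality of model averaging for prediction. These results compare an estimator with the best predictor. The accuracy with which $e_\tau$ itself is estimated is measured by (2), and converting a prediction bound into such a statement costs the factor $\bar c/\underline c$. Optimal approximation factors are known in some other problems, including density estimation (Bousquet et al., 2019) and off-policy evaluation (Amortila et al., 2023). We know of no such result for expectile regression.

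In this article we show that the best leading constant in (2), over all estimators, is

$$\kappa=\frac1{4\tau(1-\tau)}=\frac{(\bar c+\underline c)^2}{4\bar c\,\underline c}.$$

At $\tau=0.75$, $0.90$ and $0.95$, this replaces the factors $3$, $9$ and $19$ by about $1.33$, $2.78$ and $5.26$. The number $\kappa$ is the constant in the inequality of Kantorovich (1948), which governs least squares with weights in $[\underline c,\bar c]$. We prove that no procedure avoids it, even when the response is bounded and the design distribution is known. We also show that the usual aggregation rate fails at this constant: for long lists and $\tau\ne1/2$, the minimax remainder is $(\log M/N)^{2/3}$. At any fixed larger constant we recover the remainder $\log M/N$, together with an inequality of type (1). None of the upper bounds requires sub-exponential errors.

Section 2 describes the estimator and gives the oracle inequalities. Section 3 gives the lower bounds. All proofs are in the appendix.

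## 2 Aggregated Expectile Regression by Score Weighting

### 2.1 Setup and notation

The data are $n$ independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. We use $n_0$ of them to fit a finite or countable list of candidates $f_j$, and denote the remaining $N=n-n_0$ by $(\mathbf X_i,Y_i)_{i=1}^N$. We condition on the first part throughout, so that the candidates are fixed functions. Unconditional bounds follow by integration.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L_2(P_{\mathbf X})$. The prediction risk of a function $g$ is $R(g)=\mathbb E\Psi_\tau(Y-g(\mathbf X))$, and its squared loss is $\|g-e_\tau\|^2$. For an estimator, both are functions of the sample. With $\rho=2\tau-1$ we have

$$\Psi_\tau'(u)=u+\rho|u|,\qquad\kappa=(1-\rho^2)^{-1},\qquad\underline c\ge1/(4\kappa).$$

We assume that there are positive constants $A$ and $C_0$ such that, almost surely,

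**(C1)** $\sup_j|f_j(\mathbf X)-e_\tau(\mathbf X)|\le A$;

**(C2)** $\operatorname{var}(Y\mid\mathbf X)\le C_0^2$.

Gu and Zou (2019) assume in addition that $e_\tau$ is bounded and that the standardized errors are uniformly sub-exponential. Put $S=2(A+C_0)$. Like their admissible range for $\lambda$, our tuning depends on the constants in the conditions.

### 2.2 The aggregation algorithm

The algorithm takes a prior $\pi$ on the candidates, a prior $\nu$ on a countable subset of $(0,1]$, and a shrinkage parameter $\beta\in[0,1]$. Points of zero prior mass are discarded. Define

$$\gamma=\frac\beta{6\kappa},\qquad\psi_\beta(u)=u+(1-\gamma)\rho|u|,\qquad\lambda_\eta=\frac\eta{24\kappa S^2}.$$

Thus $\psi_0=\Psi'_\tau$, and $\psi_\beta$ is the expectile score at level $(1-\gamma)\tau+\gamma/2$.

**Algorithm 1.**

1. Set $w_{j,\eta,0}=1$ for every candidate $j$ and every $\eta$ in the support of $\nu$.
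2. For $i=1,\ldots,N$, form
$$g_i=\frac{\sum_{j,\eta}\pi_j\nu_\eta\lambda_\eta w_{j,\eta,i-1}f_j}{\sum_{j,\eta}\pi_j\nu_\eta\lambda_\eta w_{j,\eta,i-1}},\qquad d_{j,i}=f_j(\mathbf X_i)-g_i(\mathbf X_i),$$
and update
$$w_{j,\eta,i}=w_{j,\eta,i-1}\exp\Big[\operatorname{arsinh}\big\{\lambda_\eta d_{j,i}\,\psi_\beta(Y_i-g_i(\mathbf X_i))\big\}-\lambda_\eta^2S^2d_{j,i}^2\Big].$$
3. Return $\hat e=N^{-1}\sum_{i=1}^Ng_i$.

Several ingredients are borrowed. Linearized losses, second-order corrections and multiple learning rates come from Gaillard et al. (2014), Koolen and van Erven (2015) and Wintenberger (2017). The function $\operatorname{arsinh}$ is a soft truncation of the kind introduced by Catoni (2012). The new ingredient is the change of expectile level, which is analyzed in Lemma 2.

### 2.3 Oracle inequalities

**Theorem 1.** *Assume (C1) and (C2), and let $\hat e$ be given by Algorithm 1. There is a random variable $Z\ge0$, with $\mathbb P(Z>x)\le\exp(-x)$ for $x\ge0$, such that the following bounds hold almost surely for all $j$ and $\eta$. Here $\ell_{j,\eta}=\log\{1/(\pi_j\nu_\eta)\}+Z$.*

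*(a) If $\beta=0$, then*

$$R(\hat e)\le R(f_j)+\frac{48\kappa S^2\ell_{j,\eta}}{\eta N},\tag{3}$$

$$\|\hat e-e_\tau\|^2\le(1+\eta)\kappa\|f_j-e_\tau\|^2+\frac{144\kappa^2S^2\ell_{j,\eta}}{\eta N}.\tag{4}$$

*(b) If $\beta>0$ and $\nu$ is the point mass at $\beta$, then*

$$\|\hat e-e_\tau\|^2\le\frac\kappa{1+\beta\rho^2/6}\|f_j-e_\tau\|^2+\frac{\kappa C_0^2\beta^2}3+\frac{96\kappa^2S^2\ell_{j,\beta}}{\beta N}.\tag{5}$$

*In particular, the bounds hold in expectation with $Z$ replaced by $1$, and with probability at least $1-\alpha$ with $Z$ replaced by $\log(1/\alpha)$.*

**Remark 1.** For $\tau\ne1/2$ and any fixed $\eta<4\bar c^2-1$, the leading constant in (4) is smaller than that in (2), and the remainder has the same order in $N$. One estimator serves all dyadic values of $\eta$ if $\nu$ puts mass $1/\{k(k+1)\}$ at $2^{1-k}$, $k\ge1$. By convexity, the unconditional bounds in expectation remain valid after averaging over several random splits.

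**Remark 2.** Suppose there are $M\ge2$ candidates with equal prior weights and $\log M\le N$. Taking $\beta=(\log M/N)^{1/3}$ in (5) gives the leading constant $\kappa$ exactly:

$$\mathbb E\|\hat e-e_\tau\|^2\le\kappa\min_j\|f_j-e_\tau\|^2+240\,\kappa^2S^2\Big(\frac{\log M}N\Big)^{2/3}.\tag{6}$$

Optimizing (4) over $\eta$ would give only the exponent $1/2$.

For short lists, an expectile version of stacking (Breiman, 1996) has a smaller remainder. Let $\mathcal C$ be the convex hull of $f_1,\ldots,f_M$. Let $\tilde e$ minimize $\sum_{i=1}^N\Psi_\tau(Y_i-g(\mathbf X_i))$ over $g\in\mathcal C$, with ties resolved by the weight vector of least Euclidean norm.

**Theorem 2.** *Assume (C1) and (C2). For every $f\in\mathcal C$,*

$$\mathbb ER(\tilde e)\le R(f)+\frac{6\kappa S^2M}{N+1},\qquad\mathbb E\|\tilde e-e_\tau\|^2\le\kappa\|f-e_\tau\|^2+\frac{12\kappa^2S^2M}{N+1}.$$

**Remark 3.** The factor $\bar c/\underline c$ cannot be reduced for AEREW itself. Let $\tau>1/2$, $Y\equiv0$, $f_1\equiv1$ and $f_2\equiv-b$, where $(1-\tau)/\tau<b^2<1$. The two candidates incur losses $1-\tau<\tau b^2$ at every observation. For fixed $\lambda>0$, AEREW therefore converges to $f_1$. The ratio of its squared loss to that of $f_2$ tends to $b^{-2}$, which can be arbitrarily close to $\bar c/\underline c$. By the law of large numbers, the conclusion persists when a sufficiently small bounded noise is added to $Y$.

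## 3 Minimax Optimality

### 3.1 The constant and the remainder: can they be improved?

For a list $F=(f_1,\ldots,f_M)$, let $\mathcal P(F)$ be the set of laws of $(\mathbf X,Y)$ satisfying (C1) and (C2). For $\epsilon\ge-1$ define

$$\operatorname{Reg}_\epsilon(\hat g,F)=\sup_{P\in\mathcal P(F)}\Big\{\mathbb E\|\hat g-e_\tau\|^2-(1+\epsilon)\kappa\min_j\|f_j-e_\tau\|^2\Big\},$$

$$\mathcal R_{N,M}(\epsilon)=\sup_F\inf_{\hat g}\operatorname{Reg}_\epsilon(\hat g,F).$$

The infimum is over all estimators based on $N$ observations. They may be randomized and need not be combinations of the candidates. Thus $\mathcal R_{N,M}(\epsilon)$ is the best remainder available with leading constant $(1+\epsilon)\kappa$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\tau$, $A$ and $C_0$.

**Theorem 3.** *Let $\tau\ne1/2$, $M\ge2$ and $r=\log M/N\le1$.*

*(a) If $-1\le\epsilon<0$, then $\epsilon^2\lesssim\mathcal R_{N,M}(\epsilon)\lesssim\epsilon^2+r^{2/3}$. Hence no leading constant below $\kappa$ admits a remainder that vanishes as $N\to\infty$, even for $M=2$.*

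*(b) If $M\le N^{1/3}$, then $\mathcal R_{N,M}(0)\asymp M/N$. If $M>N^{1/3}$, then*

$$\Big\{\frac{1+\log(MN^{-1/3})}N\Big\}^{2/3}\lesssim\mathcal R_{N,M}(0)\lesssim\min\Big\{\frac MN,\ r^{2/3}\Big\}.$$

*(c) If $M\ge N^2$ and $0\le\epsilon\le|\rho|/4$, then*

$$\mathcal R_{N,M}(\epsilon)\asymp\frac r{\epsilon+r^{1/3}}.$$

**Remark 4.** By part (b), the rate in (6) is optimal whenever $M\ge N^{1/3+a}$ for a fixed $a>0$. In the remaining window just above $M=N^{1/3}$, our bounds can differ by a factor of order at most $(\log N)^{2/3}$. We have not closed this gap, nor optimized the dependence of the remainders on $\tau$. At $\tau=1/2$ there is no slow rate, since (3) is then a squared loss inequality with constant $\kappa=1$.

**Remark 5.** The lower bounds use a known uniform design and a response with two values, so they are not caused by heavy tails. Some conditional laws in the construction are degenerate. To obtain positive conditional variances, reduce the scale slightly and add independent noise equal to $\pm\iota$ with equal probabilities. The standardized errors are then bounded by a constant depending only on $\tau$, and the expectiles move by at most $\iota$. An estimator for the perturbed model is a randomized estimator for the original one. Letting $\iota\to0$ shows that the lower bounds also hold under the full set of conditions of Gu and Zou (2019), with suitable constants in those conditions.

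### 3.2 Prediction and estimation: one estimator or two?

The two parts of Theorem 1 use different tunings. The next result shows that this is necessary.

**Theorem 4.** *Let $\tau\ne1/2$, $M\ge\max(2,N^2)$ and $r=\log M/N$. There is a constant $c_1>0$, depending only on $\tau$, $A$ and $C_0$, such that for each $t\in[r,c_1]$ some list $F$ of length $M$ has the following property. If $\mathbb E\|\hat g-e_\tau\|^2\le t$ for all $P\in\mathcal P(F)$ with $e_\tau\in F$, then*

$$\operatorname{Reg}_0(\hat g,F)\gtrsim r/\sqrt t.$$

We have $R(g)-R(e_\tau)\ge\underline c\|g-e_\tau\|^2$. An estimator satisfying (1) with remainder $O(r)$ therefore meets the hypothesis with $t\asymp r$ when $r$ is small. Its remainder at the constant $\kappa$ is then at least of order $\sqrt r$, so it cannot achieve the rate in (6). Theorem 1(a), with $\nu$ uniform on $\{1,\sqrt r\}$, attains the orders $r$ and $\sqrt r$ simultaneously.

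## Appendix: Proofs

We begin with four lemmas. The first collects facts about the expectile of a single random variable.

**Lemma 1.** *Let $Y$ have variance at most $\sigma^2$ and $\tau$th expectile $e$. For $g\in\mathbb R$ put*

$$u=e-g,\qquad T=\mathbb E|Y-e|,\qquad v=\mathbb E|Y-g|-T,\qquad\omega=(u^2-v^2)^{1/2},$$

*noting that $|v|\le|u|$. Then*

*(a) $T\le\sqrt\kappa\,\sigma$ and $\mathbb E\psi_\beta(Y-g)=u+(1-\gamma)\rho v-\gamma\rho T$;*

*(b) $\mathbb E\psi_\beta(Y-g)^2\le4(\sigma+|u|)^2$;*

*(c) $|u|T\le\kappa(2\sigma\omega+\omega^2)$.*

*Proof.* Let $\xi=\psi_0(Y-e)$. The expectile equation $\mathbb E\xi=0$ says that $\mathbb EY-e=-\rho T$. Hence $T^2\le\mathbb E(Y-e)^2\le\sigma^2+\rho^2T^2$. Also $\mathbb E\psi_\beta(Y-g)=u-\rho T+(1-\gamma)\rho(v+T)$. These two facts give (a).

The function $\psi_\beta$ is Lipschitz with constant $1+|\rho|\le2$. Thus $\psi_\beta(Y-e)$ has variance at most $(1+|\rho|)^2\sigma^2$. By (a), its squared mean is $\gamma^2\rho^2T^2\le(1-\rho^2)\sigma^2$. Its second moment is therefore at most $2(1+|\rho|)\sigma^2\le4\sigma^2$, and Minkowski's inequality gives (b).

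For (c), assume $u\ne0$ and put $\varphi=|Y-g|-|Y-e|$. We claim that

$$|u||\xi|\le\operatorname{sgn}(u)\,\xi\varphi+u^2-\varphi^2.\tag{7}$$

If $Y$ lies outside the closed interval between $g$ and $e$, then $\varphi=u\operatorname{sgn}(\xi)$ and (7) is an equality. Otherwise $\operatorname{sgn}(u)\xi=-|\xi|$ and $|\xi|\le2|Y-e|=|u|-\varphi$. Multiplying the last inequality by $|u|+\varphi\ge0$ gives (7).

Now $|\xi|=|Y-e|+\rho(Y-e)$, so $\mathbb E|\xi|=T/\kappa$. Since $|\varphi|\le|u|$ and $\mathbb E\varphi=v$, both $\operatorname{var}(\varphi)$ and $u^2-\mathbb E\varphi^2$ are at most $\omega^2$. Since $\xi$ is centered and $\mathbb E\xi^2\le4\sigma^2$, we have $|\mathbb E\xi\varphi|\le2\sigma\omega$. Taking expectations in (7) proves (c). $\square$

Define

$$L_\beta(g,f)=\mathbb E\big[\psi_\beta(Y-g(\mathbf X))\{f(\mathbf X)-g(\mathbf X)\}\big].$$

Because $\psi_0$ has slope at least $2\underline c$,

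$$R(g)-R(f)\le L_0(g,f)-\underline c\|f-g\|^2.\tag{8}$$

The second lemma is the analogue of (8) for the squared loss. For $\beta=0$ it is an inequality of Kantorovich type, with no term in $\|f-g\|^2$ to absorb the stochastic error. Changing the level creates such a term, with a coefficient of order $\beta$, at a cost of order only $\beta^2$.

**Lemma 2.** *Assume (C2), and let $f-e_\tau$ and $g-e_\tau$ be bounded. For $\beta\in[0,1]$,*

$$\frac{1+\beta\rho^2/6}\kappa\|g-e_\tau\|^2+\frac\beta{6\kappa}\|f-g\|^2\le\|f-e_\tau\|^2+2L_\beta(g,f)+\frac{\beta^2C_0^2}3.\tag{9}$$

*Proof.* Condition on $\mathbf X$ and use the notation of Lemma 1 with $\sigma=C_0$. Put $d=f-g$ and

$$Q=d^2+2\rho dv+\rho^2u^2=(d+\rho v)^2+\rho^2\omega^2.$$

Since $f-e=d-u$, Lemma 1(a) gives

$$\begin{aligned}(f-e)^2+2d\,\mathbb E\psi_\beta(Y-g)&=d^2+u^2+2(1-\gamma)\rho dv-2\gamma\rho dT\\&=(1-\rho^2+\gamma\rho^2)u^2+\gamma d^2+(1-\gamma)Q-2\gamma\rho dT.\end{aligned}\tag{10}$$

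We have $|d|\le|d+\rho v|+|\rho||u|$. By parts (a) and (c) of Lemma 1 and the Cauchy–Schwarz inequality,

$$|\rho d|T\le\kappa\big\{\sigma|d+\rho v|+2\sigma|\rho|\omega+\rho^2\omega^2\big\}\le\kappa\big(\sigma\sqrt{5Q}+Q\big).$$

As $\gamma\le1/6$ and $2\gamma\kappa=\beta/3\le1/3$, it follows that

$$(1-\gamma)Q-2\gamma\rho dT\ge\frac Q2-\frac{\beta\sigma}3\sqrt{5Q}\ge-\frac{5\beta^2\sigma^2}{18}.$$

Substituting in (10) and integrating over $\mathbf X$ proves (9). $\square$

The third lemma controls $L_\beta$ along the path of Algorithm 1. Put $V_j=N^{-1}\sum_{i=1}^N\|f_j-g_i\|^2$.

**Lemma 3.** *Assume (C1) and (C2). There is a random variable $Z\ge0$ with $\mathbb P(Z>x)\le\exp(-x)$ for $x\ge0$ such that, for all $j$ and $\eta$,*

$$\frac1N\sum_{i=1}^NL_\beta(g_i,f_j)\le\frac\eta{12\kappa}V_j+\frac{48\kappa S^2\ell_{j,\eta}}{\eta N}.\tag{11}$$

*Proof.* Let $\phi(x)=\exp(\operatorname{arsinh}x)=x+\sqrt{1+x^2}$. Then $\phi(x)\le1+x+x^2/2$ and $1/\phi(x)=\phi(-x)$. Write $\mathbb E_i$ for expectation given $\mathbf X_i$ and the first $i-1$ observations. Put

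$$m_i=\mathbb E_i\psi_\beta(Y_i-g_i(\mathbf X_i)),\qquad s=\lambda_\eta d_{j,i}m_i,\qquad q=\lambda_\eta^2S^2d_{j,i}^2.$$

Since $g_i$ is a convex combination of the candidates, $|g_i-e_\tau|\le A$ and $|d_{j,i}|\le S$. Lemma 1(b) gives $\mathbb E_i\psi_\beta(Y_i-g_i(\mathbf X_i))^2\le S^2$, so $|s|\le\sqrt q\le1/24$. Consequently,

$$\mathbb E_i\frac{w_{j,\eta,i}}{w_{j,\eta,i-1}}\le(1+s+q/2)\exp(-q)\le1+s,\tag{12}$$

$$\mathbb E_i\frac{w_{j,\eta,i-1}}{w_{j,\eta,i}}\le(1-s+q/2)\exp(q)\le1-s+2q.\tag{13}$$

The definition of $g_i$ gives $\sum_{j,\eta}\pi_j\nu_\eta\lambda_\eta w_{j,\eta,i-1}d_{j,i}=0$. By (12), $\sum_{j,\eta}\pi_j\nu_\eta w_{j,\eta,i}$ is therefore a supermartingale, and its expectation is at most one.

Next, the quantity

$$G_{j,\eta,i}=\lambda_\eta L_\beta(g_i,f_j)-2\lambda_\eta^2S^2\|f_j-g_i\|^2$$

depends only on the first $i-1$ observations. Integrating the right side of (13) over $\mathbf X_i$ gives $1-G_{j,\eta,i}\le\exp(-G_{j,\eta,i})$. With $G_{j,\eta}=\sum_iG_{j,\eta,i}$, iteration yields $\mathbb E\{\exp(G_{j,\eta})/w_{j,\eta,N}\}\le1$.

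Since $2\exp(G/2)\le w+\exp(G)/w$ for $w>0$, the variable

$$H=\sum_{j,\eta}\pi_j\nu_\eta\exp(G_{j,\eta}/2)$$

satisfies $\mathbb EH\le1$. Take $Z=\max(0,\log H)$. Markov's inequality gives the tail bound. Moreover $G_{j,\eta}\le2\ell_{j,\eta}$ for all $j$ and $\eta$, and division by $N\lambda_\eta$ gives (11). $\square$

The last lemma supplies all the lower bounds. It combines a second moment calculation for a mixture with the random labeling device familiar from classification (Devroye et al., 1996, Chapter 7). On an unknown set of measure $\delta$, the response will be a rapidly oscillating function of the covariate, which the sample cannot distinguish from noise.

**Lemma 4.** *Let $\rho>0$, $A=2$, $C_0=1$ and $M\ge2$. Suppose $\delta\in(0,1/2]$ and $h\in[0,1/2]$ satisfy*

$$Nh^2\delta\le1+\log(M\delta).\tag{14}$$

*There are a list $F$ of length $M$ and a law $P_1\in\mathcal P(F)$, under which $e_\tau=f_1=0$, such that for every estimator $\hat g$ and every $\epsilon\ge-1$,*

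$$\operatorname{Reg}_\epsilon(\hat g,F)\ge\delta\big(\Delta-7\sqrt{t_1}\big),\tag{15}$$

*where $t_1=\mathbb E_{P_1}\|\hat g\|^2$ and $\Delta=1-(1+\epsilon)(1-\rho h)$. If $\Delta>0$, then*

$$\mathcal R_{N,M}(\epsilon)\ge\min\{\delta\Delta/2,\ \Delta^2/196\}.\tag{16}$$

*Proof.* Let $X$ be uniform on $[0,1]$, with any other covariates held constant, and let $Y\in\{-1,1\}$. Solving the expectile equation shows that a sign with mean $m$ has expectile $(m+\rho)/(1+\rho m)$. Under $P_1$, let $Y$ be independent of $X$ with mean $-\rho$, so that $e_\tau=0$. Set $f_1=0$. We may assume $t_1<\infty$.

*Step 1: models with a hidden covariate.* Choose step functions $b_2,\ldots,b_M$ such that the $b_l(X)$ are independent Bernoulli$(\delta)$ variables. Put $a=h/\kappa$ and $\mu=\rho+a(1-\delta)$. Then $\mu\le\rho+(1-\rho^2)/2\le1$. Let $U$ be an unobserved sign with mean $-\mu$, independent of $X$.

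In model $l\in\{2,\ldots,M\}$, set $Y=U$ when $b_l(X)=1$. When $b_l(X)=0$, let $Y$ be an independent sign with mean $-\rho+a\delta$. Its expectile is

$$e_0=\frac{a\delta}{1-\rho^2+\rho a\delta}\in[0,\delta].$$

The conditional expectile given $(X,U)$, and its conditional mean given $X$, are

$$e_l=Ub_l(X)+e_0\{1-b_l(X)\},\qquad f_l=-\mu b_l+e_0(1-b_l).$$

These functions $f_l$ complete the list $F$. They satisfy $|\mathbb Ef_l(X)|\le\delta$, $\|f_l\|^2\le2\delta$ and

$$\kappa\,\mathbb E(f_l(X)-e_l)^2=\kappa\delta(1-\mu^2)\le\delta\{1-2\kappa\rho a(1-\delta)\}\le\delta(1-\rho h).\tag{17}$$

Let $\bar P_l$ be the law of $(X,Y)$ in model $l$. Let $\bar{\mathbb E}_l$ denote expectation over a sample from $\bar P_l$ and an independent test pair $(X,U)$. Since $\mathbb Ee_l^2\ge\delta$,

$$\bar{\mathbb E}_l(\hat g(X)-e_l)^2\ge\delta-2\bar{\mathbb E}_l\langle\hat g,f_l\rangle.\tag{18}$$

*Step 2: averaging over the models.* Under $\bar P_l$, the conditional mean of $Y$ given $X=x$ is $-\rho-a\{b_l(x)-\delta\}$. Hence

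$$\frac{d\bar P_l}{dP_1}(x,y)=1-a\{b_l(x)-\delta\}\frac y{1-\rho y}.$$

Under $P_1$, the variable $Y/(1-\rho Y)$ is independent of $X$, with mean zero and variance $\kappa$. The likelihood ratios $\Lambda_l$ of the sample therefore satisfy $\mathbb E_{P_1}\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$. By (14),

$$\mathbb E_{P_1}\Lambda_l^2=\{1+\kappa a^2\delta(1-\delta)\}^N\le\exp(Nh^2\delta)\le2.75\,M\delta.$$

For $l\ne l'$, independence gives $\langle f_l,f_{l'}\rangle\le\delta^2$. Thus $\Gamma=(M-1)^{-1}\sum_{l\ge2}\Lambda_lf_l$ satisfies

$$\mathbb E_{P_1}\|\Gamma\|^2\le\delta^2+\frac{2\delta\cdot2.75\,M\delta}{M-1}\le12\delta^2.$$

The average of $\bar{\mathbb E}_l\langle\hat g,f_l\rangle$ over $l$ equals $\mathbb E_{P_1}\langle\hat g,\Gamma\rangle$, which is at most $\delta\sqrt{12t_1}$. By (18), there is an $l$ for which

$$\bar{\mathbb E}_l(\hat g(X)-e_l)^2\ge\delta\big(1-7\sqrt{t_1}\big).\tag{19}$$

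*Step 3: removing the hidden covariate.* Fix this $l$. Divide $[0,1]$ into $2^k$ dyadic intervals and attach an independent copy of $U$ to each. Given these signs, replace $U$ in model $l$ by the sign attached to the interval containing $X$. The result is a law of $(X,Y)$. It belongs to $\mathcal P(F)$, since $Y$, its conditional expectile and all candidates lie in $[-1,1]$.

Now average over the signs. The average of $\kappa\|f_l-e_\tau\|^2$ equals the left side of (17). Let $E_k$ be the event that $X_1,\ldots,X_N$ and the test point $X$ lie in distinct intervals. Given any design in $E_k$, the signs at these points are independent copies of $U$. The average of $\mathbb E\|\hat g-e_\tau\|^2$ is therefore at least

$$\bar{\mathbb E}_l\big\{(\hat g(X)-e_l)^2I(E_k)\big\}.$$

The events $E_k$ increase to an event of probability one. Monotone convergence, (17) and (19) give (15).

Finally, the law $P_1$ shows that $\operatorname{Reg}_\epsilon(\hat g,F)\ge t_1$. Considering separately the cases $\sqrt{t_1}\ge\Delta/14$ and $\sqrt{t_1}<\Delta/14$ gives (16). $\square$

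**Proof of Theorem 1.** Take $Z$ from Lemma 3. Put $D_j=\|f_j-e_\tau\|^2$ and $\bar D=N^{-1}\sum_i\|g_i-e_\tau\|^2$. By convexity, $R(\hat e)\le N^{-1}\sum_iR(g_i)$ and $\|\hat e-e_\tau\|^2\le\bar D$.

Let $\beta=0$. Average (8) over $g=g_1,\ldots,g_N$ with $f=f_j$, and apply (11). Since $\eta/(12\kappa)\le\underline c$, this gives (3). Averaging (9) in the same way gives

$$\bar D\le\kappa D_j+\frac\eta6V_j+\frac{96\kappa^2S^2\ell_{j,\eta}}{\eta N}.$$

As $V_j\le2\bar D+2D_j$ and $\kappa\ge1$,

$$(1-\eta/3)\bar D\le(1+\eta/3)\kappa D_j+\frac{96\kappa^2S^2\ell_{j,\eta}}{\eta N}.$$

For $\eta\le1$ we have $1-\eta/3\ge2/3$ and $(1+\eta/3)/(1-\eta/3)\le1+\eta$. This proves (4).

For part (b), average (9) and apply (11) with $\eta=\beta$. The terms in $V_j$ cancel, leaving

$$\frac{1+\beta\rho^2/6}\kappa\bar D\le D_j+\frac{\beta^2C_0^2}3+\frac{96\kappa S^2\ell_{j,\beta}}{\beta N}.$$

This implies (5). $\square$

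**Proof of Theorem 2.** By (8), and by (9) with $\beta=0$, it suffices to show that

$$\mathbb EL_0(\tilde e,f)\le6\kappa S^2M/(N+1).\tag{20}$$

We use a leave-one-out argument in the style of Forster and Warmuth (2002) and Koren and Levy (2015), applied to the first-order condition. Take $N+1$ observations. Let $g$ be the fit to all of them, and let $g^{(i)}$ be the fit without observation $i$. Put

$$\zeta_i=\psi_0(Y_i-g^{(i)}(\mathbf X_i)),\qquad\theta_{ik}=g(\mathbf X_k)-g^{(i)}(\mathbf X_k).$$

Optimality of $g$ gives

$$\sum_{k=1}^{N+1}\psi_0(Y_k-g(\mathbf X_k))\{f'(\mathbf X_k)-g(\mathbf X_k)\}\le0\qquad\text{for all }f'\in\mathcal C.\tag{21}$$

Apply (21) with $f'=g^{(i)}$, and the corresponding condition for $g^{(i)}$ with $f'=g$. Adding the two and using the slope of $\psi_0$, we get

$$2\underline c\sum_k\theta_{ik}^2\le\sum_k\big\{\psi_0(Y_k-g^{(i)}(\mathbf X_k))-\psi_0(Y_k-g(\mathbf X_k))\big\}\theta_{ik}\le\zeta_i\theta_{ii}.$$

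Let $h_i$ be the $i$th diagonal entry of the orthogonal projection onto the span of the $M$ vectors $(f_j(\mathbf X_k))_{k\le N+1}$. Then $\sum_ih_i\le M$ and $\theta_{ii}^2\le h_i\sum_k\theta_{ik}^2$. Hence

$$|\theta_{ii}|\le h_i|\zeta_i|/(2\underline c)\le2\kappa h_i|\zeta_i|.$$

The function $\psi_0$ is $2$-Lipschitz and $|f-g|\le S$. Comparing term by term with (21) at $f'=f$ gives

$$\sum_i\zeta_i\{f(\mathbf X_i)-g^{(i)}(\mathbf X_i)\}\le\sum_i(|\zeta_i|+2S)|\theta_{ii}|\le2\kappa\sum_ih_i(\zeta_i^2+2S|\zeta_i|).$$

Condition on all covariates and on all responses other than $Y_i$. Then $h_i$ is fixed, and $\zeta_i$ has second moment at most $S^2$ by Lemma 1(b). The right side thus has expectation at most $6\kappa S^2M$. By exchangeability, the left side has expectation $(N+1)\mathbb EL_0(\tilde e,f)$. This proves (20). $\square$

**Proof of Theorem 3.** We first prove the upper bounds, using the uniform prior $\pi$. For (a), put $\beta=\max(12|\epsilon|/\rho^2,r^{1/3})$. If $\beta\le1$, then $(1+\beta\rho^2/6)^{-1}\le1-\beta\rho^2/12\le1+\epsilon$, and (5) gives the claim. If $\beta>1$, the estimator $f_1$ gives $\mathcal R_{N,M}(\epsilon)\le A^2\lesssim\epsilon^2$. Part (b) follows from Theorem 2 and (6). For (c), use (6) if $\epsilon\le r^{1/3}$. Otherwise use (4) with $\nu$ the point mass at $\epsilon$.

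For the lower bounds, replacing $(Y,\tau)$ by $(-Y,1-\tau)$ allows us to assume $\rho>0$. Multiplying the response and the candidates of Lemma 4 by $s_0=\min(1,A/2,C_0)$ makes them satisfy (C1) and (C2), and multiplies squared losses by $s_0^2$. It is therefore enough to treat $A=2$ and $C_0=1$.

For (a), take $h=0$ and $\delta=1/2$. Then (14) holds and $\Delta=|\epsilon|$, so (16) gives the bound $\epsilon^2/196$.

For (b) we have $\Delta=\rho h$, and (16) gives the bound $\rho^2h^2/196$ whenever $0<h\le\delta$. If $M\le N^{1/3}$, take $\delta=1/M$ and $h=\sqrt{M/N}\le\delta$. Both sides of (14) then equal one. If $M>N^{1/3}$, put $x=1+\log(MN^{-1/3})\in[1,2N]$ and take $\delta=h=\{x/(16N)\}^{1/3}\le1/2$. Since $\frac13\log16<15/16$,

$$1+\log(M\delta)\ge x-15/16\ge x/16=Nh^2\delta,$$

so (14) holds again. This proves (b).

For (c), observe that if $M\ge N^2$ and $\sqrt r/2\le h\le1/2$, then

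$$\delta=r/(8h^2)\tag{22}$$

is admissible in Lemma 4. Indeed $r/2\le\delta\le1/2$, so $M\delta\ge\sqrt M/3$ and

$$1+\log(M\delta)\ge\tfrac12\log M-0.1\ge\tfrac18\log M=Nh^2\delta.$$

Take $h=\max(2\epsilon/\rho,\ r^{1/3}/2)$. Then $\Delta\ge\rho h-\epsilon\ge\rho h/2$ and $\delta\le h$. By (16),

$$\mathcal R_{N,M}(\epsilon)\gtrsim\delta h=\frac r{8h}\asymp\frac r{\epsilon+r^{1/3}}.\qquad\square$$

**Proof of Theorem 4.** Use the same reduction to $\rho>0$, $A=2$ and $C_0=1$. It replaces $t$ by $t/s_0^2\ge r$. With $c_1=s_0^2\rho^2/784$, we may thus assume $r\le t\le\rho^2/784$. Take $h=14\sqrt t/\rho\in[\sqrt r/2,1/2]$, and define $\delta$ by (22). For the list in Lemma 4, the hypothesis gives $t_1\le t$. By (15),

$$\operatorname{Reg}_0(\hat g,F)\ge\delta\big(14\sqrt t-7\sqrt t\big)=\frac{\rho^2r}{224\sqrt t}.\qquad\square$$
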